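# Stochastic Relaxation, Asynchronous Clocks, and the Delay Caused by Extra Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geman and Geman proved that the Gibbs Sampler for a positive distribution on a finite configuration space converges under any schedule that visits every site infinitely often. We ask how far this freedom extends and what it costs. On finitely many sites, the theorem holds, from almost every starting point, for every irreducible distribution with a density. The cost, however, can be exponential. We construct a Gaussian Markov random field on a strip with $N$ sites for which every systematic scan has bounded relaxation time, while inserting extra updates into one such scan raises the relaxation time to $e^{cN}$ complete rounds. If no site is visited more than $K$ times per round, the delay is $O(K)$, and it can be of order $K^{1-\epsilon}$. The exponential delay persists with finitely many gray levels, their number proportional to $N$. A delay of order $N^{2-\epsilon}$ occurs for Ising models with large neighborhoods. On the infinite strip the convergence theorem is false: although nonadjacent columns of the field are independent, there is a schedule, visiting every site infinitely often, under which the mean of one pixel oscillates forever.

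**Index Terms**—Asynchronous updating, censoring, Gauss–Seidel iteration, Gibbs Sampler, Markov random field, products of projections, relaxation time.

## I. Introduction

The Gibbs Sampler generates a random field by repeatedly redrawing one site from its conditional distribution given the others. Someone must decide which site comes next. Most of the theory concerns a fixed scan or independent random choices. The original convergence theorem of Geman and Geman [14, Theorem A] is more general: any deterministic order will do, provided that no site is eventually abandoned.

That generality had a purpose. The machine envisioned in [14] has a processor at each site, and the processors need not share a clock. For such a machine the natural unit of time is a *round*, a period in which every site is refreshed at least once. The faster processors make additional updates during a round. Each of these is an exact step toward equilibrium, and one expects a round to be roughly as effective as a single scan.

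The proof in [14] does not give this. Its contraction factor per round is exponentially close to one in the number $N$ of sites, and it relies on a finite state space. It is natural to suspect that both limitations belong to the proof, at least for fields that are easy to sample. We show that this is true of the second and false of the first.

The results can be described informally as follows.

1) With finitely many sites, the order of visits never affects *whether* the sampler converges. This requires only that the target have a density with respect to a product measure (Theorem A).

2) Suppose that the field has bounded neighborhoods and satisfies a uniform Poincaré inequality. If no site is visited more than $K$ times per round, the relaxation time is at most of order $\min\{K,e^{CN}\}$ rounds (Theorem B).

3) This bound is essentially attained. For an explicit Gaussian Markov random field (MRF), there are rounds with relaxation time at least of order $\min\{K^{1-\epsilon},e^{cN}\}$. Thus, speeding up some processors can slow the machine by nearly the same factor. There are finite-state versions, in which either the number of gray levels or the neighborhood size grows with $N$ (Theorem C).

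4) For the same Gaussian field on an infinite strip, the delay can last forever (Theorem D).

The last two are the main results. The schedules are fixed in advance and never inspect the picture. Every update is exact and uses the current values of the neighbors. No phase transition is involved, since the field is white noise together with a locally blurred, noisy copy of it. The memory is created by the timing alone.

Section II fixes terminology and Section III reviews earlier work. The fields are defined in Section IV, and the slow schedule is described in Section V. Section VI contains the theorems, whose proofs are collected in the Appendix.

## II. Schedules and Relaxation Times

Let $S$ be a set of $N$ sites, and let $X=\{X_s,\ s\in S\}$ have distribution $\pi$ on a product of standard Borel spaces. We write $\|\cdot\|$ for the norm of $L^2(\pi)$. For $R\subseteq S$ put

$$P_Rf=E[f\mid X_s,\ s\notin R],\qquad P_s=P_{\{s\}}.$$

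These operators are orthogonal projections.

A *schedule* is a deterministic sequence of sites $n_1,n_2,\dots$. It is *fair* if every site occurs infinitely often. The sampler obtains $X(t)$ from $X(t-1)$ by redrawing site $n_t$. For a finite word $w=(n_1,\dots,n_t)$, set

$$P_w=P_{n_t}\cdots P_{n_1}.$$

If $X(0)$ has density $f$ relative to $\pi$, then $X(t)$ has density $P_wf$.

A *round* is a word containing every site. It is a *$K$-round* if no site occurs more than $K$ times, and a *sweep* if each occurs exactly once. Every round is obtained from a sweep by inserting extra visits. The *memory* and the *relaxation time* of a round are

$$\mu(w)=\sup\{\|P_wf\|:\ Ef=0,\ \|f\|=1\},\qquad \tau(w)=\frac1{1-\mu(w)}. \tag{2.1}$$

Thus $\mu(w)$ is the maximal correlation, in equilibrium, between the pictures before and after the round.

A round is *symmetric* if it consists of a word $w$ followed by its reversal. Its operator $P_w^*P_w$ is self-adjoint and nonnegative. If a symmetric round has memory $\mu$, then $k$ repetitions have memory exactly $\mu^k$. Our lower bounds are for symmetric rounds, so they describe the long-run behavior of a periodic schedule.

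To express that a field is easy to sample, we use a Poincaré inequality that survives conditioning:

$$\|f-P_Rf\|^2\le\gamma\sum_{s\in R}\|f-P_sf\|^2\qquad\text{for all } R\subseteq S,\ f\in L^2(\pi). \tag{2.2}$$

This says that the random scan relaxes within $\gamma$ visits per site, whichever sites are held fixed. We are interested in families for which $\gamma$ does not grow with $N$.

## III. Related Work on Visiting Schemes

For a fixed sweep, convergence on general state spaces is classical; see Tierney [24]. The projection viewpoint and the corresponding irreducibility criterion are developed in [6] and [9]. Amit and Grenander [2] compare sweep strategies for Gaussian fields.

More recent work compares sweeps with the random scan. They can differ by polynomial factors [17], their spectral gaps are polynomially related [8], [12], and positivity of the gap passes to blocked and collapsed variants [22]. These comparisons do not give bounds that are uniform over rounds with arbitrarily many repeated visits.

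Peres and Winkler [23] asked whether extra updates can delay mixing. They proved that this is impossible for a monotone system started from its top configuration. Holroyd [18] showed by small examples that the inequality can fail without monotonicity. Theorem C addresses the size of the failure. We know of no earlier example, satisfying (2.2) uniformly, in which a round is slower than every sweep by an unbounded factor.

There is a parallel literature in Hilbert space. Arbitrary products of finitely many orthogonal projections converge weakly [1]. They need not converge in norm, by work of Paszkiewicz, Kopecká and Müller (see [20]), and Komisarski [19] obtained counterexamples consisting of conditional expectations. Those constructions drag a vector through many small rotations, a device which we also use. They depend on subspaces meeting at arbitrarily small angles. Condition (2.2) excludes this, and overcoming that restriction is the central difficulty here.

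In the positive direction, Bauschke [5] proved norm convergence under a regularity condition on all subfamilies of the projections; see [15] for quantitative forms. Lemma 2 below uses this kind of induction. What is added in Theorem A is that a density always supplies enough regularity on bounded functions.

We borrow three other tools, and include their proofs in the forms needed. The first bound in Theorem B adapts the proof of the detectability lemma in [3]. Lemma 4 is a version, with a moving reference vector, of the quantum union bound [13]. Lemma 5 uses the decomposition of Bauerschmidt and Bodineau [4]; for Ising models its inequality is due to Eldan, Koehler and Zeitouni [10].

## IV. A Gaussian Field and Two Discrete Relatives

Fix an odd integer $M\ge11$, and let $\delta$ be the $M$th part of a right angle. Put

$$\theta_k=(2k-1)\delta,\qquad b=\sin\delta,\qquad \rho=2\tan\delta,\qquad \lambda=M\rho^2 .$$

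Since $M\tan\delta$ decreases with $M$, evaluation at $M=11$ gives

$$\lambda<11/M\le1. \tag{4.1}$$

Let $Z_j$, $W_j$, $\xi_{j,k}$, for $j\in\mathbb Z$ and $0\le k<M$, be independent centered Gaussian variables with variances $2$, $1$, $2$, respectively. Define

$$G_{j,k}=Z_j\cos\theta_k+W_j\sin\theta_k-(-1)^k\,b\,Z_{j+1}+b\,\xi_{j,k}. \tag{4.2}$$

One may regard $(Z,W)$ as a white noise picture and $G$ as a blurred and noisy version of it. The field to be sampled is $X=(Z,W,G)$. It lives on a strip whose $j$th column has the $M+2$ sites $Z_j,W_j,G_{j,0},\dots,G_{j,M-1}$; we name sites by their variables. The energy is

$$\sum_j\Big[\frac{Z_j^2}{4}+\frac{W_j^2}{2}+\frac1{4b^2}\sum_{k=0}^{M-1}\big(G_{j,k}-Z_j\cos\theta_k-W_j\sin\theta_k+(-1)^kbZ_{j+1}\big)^2\Big]. \tag{4.3}$$

So $X$ is an MRF, homogeneous along the strip, with at most $2M+4$ neighbors per site. By (4.2), nonadjacent columns are independent.

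It is convenient to put $\xi_{j,k+M}=-\xi_{j,k}$. Because $M$ is odd, (4.2) then gives $G_{j,k+M}=-G_{j,k}$. These two symbols refer to the same site.

Let $S_n$ consist of columns $0,\dots,n-1$ together with $Z_n$. The marginal density on $S_n$ is proportional to $\exp(-x\cdot Ax/2)$, where $x\cdot Ax/2$ is the sum of the terms $0\le j<n$ of (4.3) and $Z_n^2/4$. Both $A$ and the covariance matrix $A^{-1}$ are banded with bounded entries. Hence there is a $\kappa>1$, depending only on $M$, such that

$$\kappa^{-1}I\preceq A\preceq\kappa I. \tag{4.4}$$

The same holds for the corresponding operator on the infinite strip.

We consider three finite systems. In each, $N$ denotes the total number of sites.

*Case 1 (Gaussian):* $\pi$ is the marginal distribution on $S_n$, and $N=n(M+2)+1$.

*Case 2 (Finitely many gray levels):* The sites and the energy are those of Case 1, but each variable is restricted to the $2L+1$ values $i/\sqrt L$, $-L\le i\le L$. This is a positive Gibbs distribution of the kind treated in [14].

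*Case 3 (Ising):* Each $s\in S_n$ is replaced by a block $B_s$ of $m=\lceil\sqrt n\,M^{n/2}\rceil$ spins $\sigma_i=\pm1$, and

$$\pi(\sigma)\propto e^{\sigma\cdot J\sigma/2},\qquad J_{ij}=\frac1m\,(I-A/\kappa)_{sr}\quad(i\in B_s,\ j\in B_r). \tag{4.5}$$

Here $0\preceq J\preceq(1-\kappa^{-2})I$, which is the high-temperature condition of [4], [10]. The sums $\sum_j|J_{ij}|$ are bounded, so the local characteristics are bounded away from zero, uniformly in $n$.

## V. The Slow Schedule: General Description

Suppose that a set $F$ of sites rests while the others are swept many times. The effect is nearly that of conditional expectation given $F$. A statistic that is almost a function of the resting sites is almost preserved. Every site must eventually be redrawn, so the problem is to hand the statistic from one resting set to another without losing it.

The schedule has $M^{n-1}$ steps and runs like an odometer. At step $t$, for each $0\le j<n$, the resting sites in column $j$ are

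$$G_{j,k}\ \text{ and }\ G_{j,k+1},\qquad k=\lfloor t/M^{\,n-1-j}\rfloor. \tag{5.1}$$

Each column changes its resting pair $M$ times as often as the preceding one. The mechanism has three parts.

1) To transfer the statistic from $G_{0,0}$ to $G_{0,1}$ without loss, it suffices to reverse the sign of a small component carried by $Z_1$. An ordinary update would erase that component instead.

2) Column 1 can perform the reversal, by turning the component through a half circle in $M$ small steps. Each step requires the reversal of a component carried by $Z_2$, smaller by the factor $\rho$. Column 2 performs these reversals, and so on.

3) At depth $n$ we give up and let the components be erased. There are about $M^n$ erasures, each of size about $\rho^n$. Errors made by orthogonal projections add *in squares*, so the total loss is of order $M^n\rho^{2n}=\lambda^n$.

The constants in (4.2) are chosen so that every resting pair leaves the next $Z$ with the same conditional variance. This is what allows one column to be repeated indefinitely without worsening (4.4).

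## VI. Arbitrary Schedules: Mathematical Foundations

We begin with convergence. Suppose that $\pi$ has a density $p$ with respect to a product of $\sigma$-finite measures $\nu_s$. Site $s$ is redrawn from the density $p/\int p\,d\nu_s$. Where the denominator is $0$ or $\infty$, any fixed probability density relative to $\nu_s$ is used. Call $\pi$ *irreducible* if the only $f\in L^2(\pi)$ with $P_sf=f$ for all $s$ are the constants.

**Theorem A (Relaxation):** *Let $S$ be finite and let $\pi$ have a density as above. The following are equivalent.*

*a) $\pi$ is irreducible.*

*b) There is a set $\Omega_0$, with $\pi(\Omega_0)=1$, such that for every starting point in $\Omega_0$ and every fair schedule the distribution of $X(t)$ converges to $\pi$ in total variation.*

*If $p>0$ everywhere, then b) holds for all starting points.*

No continuity, compactness or tail condition is required. We turn next to rates.

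**Theorem B (Bounds):** *Let $\pi$ be a Gibbs distribution on $N$ sites, with at most $\Delta$ neighbors per site, satisfying (2.2). Then every $K$-round $w$ satisfies*

$$\tau(w)\le2\min\big\{1+\gamma\Delta^2K,\ (1+\sqrt\gamma)^{2N}\big\}.$$

One might hope to replace the right-hand side by a function of $\gamma$ and $\Delta$ alone. In fact, neither the exponent of $K$ nor the exponential growth in $N$ can be improved.

**Theorem C (Delay):** *Let $0<\epsilon<1$, and let $M$ be odd with $M^{\epsilon/2}>11$. There are positive constants $\gamma,c,C,C_0$, depending only on $M$, such that the following holds for every $n\ge1$ and, in Case 2, every $L\ge C_0n$.*

*In all three cases of Section IV, (2.2) holds and every sweep has relaxation time at most $C$. Nevertheless:*

*a) In Case 1, for every $K\ge2$, there is a symmetric $K$-round with*

$$\tau(w)\ge c\,\min\{K^{1-\epsilon},\,e^{cN}\}.$$

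*b) In Case 2 there is a symmetric round with $\tau(w)\ge c\,e^{cN}$.*

*c) In Case 3 there is a symmetric round with $\tau(w)\ge c\,N^{2-\epsilon}$.*

The finite-state statements translate into total variation by two standard inequalities [21, Ch. 12]. After $k$ repetitions of a round with memory $\mu$, the distance from the worst starting point is at most $\mu^k/(2\sqrt{\min\pi})$. For a symmetric round it is at least $\mu^k/2$.

In Case 2 with $L=\lceil C_0n\rceil$, we have $\log(1/\min\pi)=O(N^2)$. Therefore *every systematic scan mixes in $O(N^2)$ sweeps, and inserting extra visits into one of them raises the mixing time to $e^{\Omega(N)}$ rounds.* In Case 3 the corresponding figures are $O(N)$ and $\Omega(N^{2-\epsilon})$. The extra visits are not charged for in these counts.

Finally, we run the sampler on the infinite strip, one site at a time, with the local characteristics given by (4.3).

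**Theorem D (Perpetual Oscillation):** *Let $M\ge11$ be odd and let $0<\epsilon<1$. For the Gaussian field on the infinite strip, there exist a fair schedule, a starting picture that vanishes outside a finite set, and times $t_1<t_2<\cdots$ such that*

$$\big|E\,Z_1(t_k)-(-1)^k\big|\le\epsilon\qquad\text{for every }k.$$

*In particular, the distribution at the site $Z_1$ has no limit.*

The mean of a Gaussian Gibbs Sampler follows the Gauss–Seidel iteration for $Ax=0$. So Theorem D also gives a banded, block Toeplitz, positive definite operator, with bounded inverse, for which that iteration fails to converge coordinatewise under a fair ordering.

## VII. Concluding Remarks

For a finite system with a density, fairness and irreducibility settle the question of convergence. They give no useful control of its speed, even when the field is otherwise as well behaved as (4.2). A guarantee for an asynchronous machine needs some further assumption. Monotonicity of the field is one possibility [23], and a bound on the ratios of the clock speeds is another. Theorems B and C determine the value of the latter up to a factor $K^\epsilon$.

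Our examples are designed for the purpose, and we make no claim about typical fields or typical schedules. We also leave one case open. In Case 2 the neighborhoods are bounded and the number of gray levels grows, while in Case 3 the reverse is true. We do not know whether the delay can be unbounded when the number of gray levels, the neighborhood size, the potentials and $\gamma$ are all bounded.

## Appendix: Proofs of Theorems

### Background and Notation

Given a word $w$ and a function $f$, put $g_0=f$ and $g_t=P_{n_t}g_{t-1}$. By orthogonality, the *loss* of $f$ along $w$ is

$$\ell=\|f\|^2-\|P_wf\|^2=\sum_t\|g_t-g_{t-1}\|^2. \tag{A.1}$$

We use three published results.

- *Halperin's theorem* [16]: the powers of a product of finitely many orthogonal projections converge strongly to the projection onto the intersection of their ranges.
- *The Brascamp–Lieb inequality* [7]: for a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq aI$ and $a>0$, one has $\operatorname{Var}g\le a^{-1}E|\nabla g|^2$.
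- *The FKG inequality* [11]: the spins of a ferromagnetic Ising model, in any external field, have nonnegative covariances.

In the proofs of Theorems C and D, the positive constants $c$ and $C$ depend only on $M$ and may change from line to line.

### Proof of Theorem A

We first note that, from any starting point, the joint law of the coordinates already visited is absolutely continuous with respect to the product of their $\nu_s$. This follows by induction, because an update discards one coordinate and redraws it from a density.

By invariance of $\pi$, for a given round and $\pi$-almost every starting point, the picture at the end of the round lies in $\{p>0\}$ almost surely. There are countably many rounds. Hence there is a set $\Omega_0$ of full measure such that

$$\text{from every }x\in\Omega_0,\text{ the law after any round has a density relative to }\pi. \tag{A.2}$$

If $p>0$ everywhere, $\Omega_0$ can be the whole space, and $\pi$ is irreducible by Fubini's theorem.

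Let $\mathcal B=\{f:|f|\le1\}$. For $R\subseteq S$, let $\Gamma_R$ be the operator of one sweep of $R$. Let $\Pi_R$ be the projection onto the functions fixed by every $P_s$, $s\in R$. By Halperin's theorem $\Gamma_R^k\to\Pi_R$ strongly, so $\Pi_R$ preserves $\mathcal B$.

**Lemma 1:** *There is a nondecreasing function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that*

$$\|h-\Pi_Rh\|\le\omega(\|h-P_sh\|) \tag{A.3}$$

*whenever $s\in R\subseteq S$, $h\in\mathcal B$ and $h=\Pi_{R\setminus\{s\}}h$.*

**Lemma 2:** *Define $\psi_0=0$ and $\psi_i(x)=\psi_{i-1}(x)+\omega(\psi_{i-1}(x)+x)$. Let $R$ be the set of sites occurring in a word $w$. If $f\in\mathcal B$ has loss at most $x^2$ along $w$, then $\|f-\Pi_Rf\|\le\psi_{|R|}(x)$.*

We first deduce the theorem. Suppose a) holds, so that $\Pi_Sf=Ef$. Divide a fair schedule into consecutive rounds, and let $f\in\mathcal B$. The losses in successive rounds sum to at most one, so one of the first $k$ rounds has loss at most $1/k$. At the start of that round, Lemma 2 gives

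$$\|g_t-Ef\|\le\psi_N(k^{-1/2}).$$

The left side is nonincreasing in $t$, and the right side tends to zero as $k\to\infty$. Thus $g_t\to Ef$. Each $P_s$ is a contraction of $L^1(\pi)$, so by truncation $g_t\to Ef$ in $L^1$ for every integrable $f$. Applying this to the density in (A.2) proves b).

Conversely, suppose a nonconstant function is fixed by every $P_s$. Then so is a bounded nonconstant truncation $f$. For almost every $x$ we have $E[f(X(t))\mid X(0)=x]=f(x)$ for all $t$, which contradicts b). Q.E.D.

*Proof of Lemma 1:* We claim that

$$\epsilon_k=\max_R\ \sup_{f\in\mathcal B}\|\Gamma_R^kf-\Pi_Rf\|\longrightarrow0. \tag{A.4}$$

Take $R=S$ first. The value $\Gamma_Sf(x)$ is the expectation of $f$ after the reversed sweep started at $x$. By (A.2), for almost every $x$ this is an integral against an element of $L^1(\pi)$. Every sequence in $\mathcal B$ has a weak-* convergent subsequence. Its images under $\Gamma_S$ converge almost everywhere, and hence in $L^2$. So $\Gamma_S\mathcal B$ is norm compact. A strongly convergent sequence of contractions converges uniformly on compact sets, which settles this case.

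For general $R$, condition on the values $y$ outside $R$. For almost every $y$ the conditional law $\pi_y$ has a density, and the preceding case gives

$$\alpha_k(y)=\sup_{l\ge k}\ \sup_{|f|\le1}\|\Gamma_R^kf-\Gamma_R^lf\|_{L^2(\pi_y)}\longrightarrow0.$$

The inner supremum may be restricted to rational simple functions on a countable generating algebra, so $\alpha_k$ is measurable. For $f\in\mathcal B$ we have $\|\Gamma_R^kf-\Pi_Rf\|^2\le E\alpha_k^2$. Since $\alpha_k\le2$, dominated convergence proves (A.4).

For $h$ as in the lemma,

$$\|h-\Gamma_R^kh\|\le k\sum_{r\in R}\|h-P_rh\|=k\|h-P_sh\|.$$

We may therefore take $\omega(x)=\inf_k(\epsilon_k+kx)$. Q.E.D.

*Proof of Lemma 2:* We use induction on $|R|$, the empty word being trivial. Let $s$ be the last site to make its first appearance in $w$, and let $w'$ be the part of $w$ preceding that appearance. Put $h=\Pi_{R\setminus\{s\}}f$ and $g=P_{w'}f$.

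By induction, $\|f-h\|\le\psi_{|R|-1}(x)$. Since $P_{w'}h=h$, also $\|g-h\|\le\psi_{|R|-1}(x)$. By (A.1), $\|g-P_sg\|\le x$. Hence

$$\|h-P_sh\|\le\psi_{|R|-1}(x)+x.$$

Now use $\Pi_Rf=\Pi_Rh$, the triangle inequality and (A.3). Q.E.D.

### Proof of Theorem B

Under (2.2) we have $\Pi_R=P_R$, and (A.3) holds with $\omega(x)=\sqrt\gamma\,x$ without the restriction to $\mathcal B$. The proof of Lemma 2 then applies to all of $L^2$, with $\psi_N(x)=((1+\sqrt\gamma)^N-1)x$. So if $Ef=0$, the loss in any round satisfies $\|f\|^2\le(1+\sqrt\gamma)^{2N}\ell$. Since $\tau\le2/(1-\mu^2)$, this gives the second bound.

We prove the first bound in a slightly more general form. Let $w$ visit exactly the sites of $R$, each at most $K$ times, and fix $s\in R$. The quantity $\|(I-P_s)g_t\|$ is zero just after the last visit to $s$. A later visit to a non-neighbor cannot increase it, since the two projections commute. A visit to a neighbor increases it by at most $\|g_t-g_{t-1}\|$, and there are at most $\Delta K$ such visits. Therefore

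$$\|(I-P_s)P_wf\|^2\le\Delta K\sum_{t:\ n_t\text{ is a neighbor of }s}\|g_t-g_{t-1}\|^2 .$$

Summing over $s$, and using (2.2) and (A.1), gives

$$\|P_wf-P_Rf\|^2\le D\,\ell,\qquad D=\gamma\Delta^2K. \tag{A.5}$$

Since $\ell=\|f-P_Rf\|^2-\|P_wf-P_Rf\|^2$, we obtain the operator bound

$$\|P_w-P_R\|^2\le\frac{D}{1+D}. \tag{A.6}$$

Taking $R=S$ completes the proof. Q.E.D.

### Proof of Theorem C

We state three lemmas. The first is the construction, and refers to the Gaussian field.

**Lemma 3:** *Let $n\ge1$, $T=M^{n-1}$ and $a_n=2b\rho^{n-1}$. For $0\le t<T$, let $F_t$ be the set of resting sites (5.1), and put $\zeta_t=Z_n-E[Z_n\mid F_t]$. Then $\operatorname{Var}\zeta_t=1$. Moreover, there are linear forms $f_0,\dots,f_T$ in the variables of $S_n$ such that*

$$f_t=h_t+(-1)^ta_n\zeta_t,\qquad f_{t+1}=h_t-(-1)^ta_n\zeta_t, \tag{A.7}$$

*where $h_t$ is a linear form in the variables of $F_t$. The endpoints are*

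$$f_0=G_{0,0}+V_n,\qquad f_T=G_{0,1}-V_n,\qquad V_n=\sum_{j=1}^{n-1}\rho^jG_{j,0}+a_nZ_n. \tag{A.8}$$

By (A.7), $f_{t+1}$ is the reflection of $f_t$ in the span of $F_t$. The next lemma says that projections can follow such a path.

**Lemma 4:** *Let $Q_0,\dots,Q_{T-1}$ be orthogonal projections in a Hilbert space, and let the vectors $f_0,\dots,f_T$ satisfy*

$$\|(I-Q_t)f_t\|\le a,\qquad\|(I-Q_t)f_{t+1}\|\le a,\qquad\|Q_t(f_{t+1}-f_t)\|\le e.$$

*Put $\beta=a\sqrt T+eT$ and $g=Q_{T-1}\cdots Q_0f_0$. Then*

$$\|g-f_T\|\le\beta,\qquad\|f_0\|^2-\|g\|^2\le4\beta^2.$$

**Lemma 5:** *Let $\pi(dx)\propto e^{x\cdot Bx/2}\prod_i\nu_i(dx_i)$ on $\mathbb R^N$, with $B\succeq0$. Suppose that for every real $z$ the measure $e^{zx}\nu_i(dx)$ is finite and, once normalized, has variance at most $v$. If $v\|B\|<1$, then (2.2) holds with $\gamma=(1-v\|B\|)^{-1}$, and*

$$\operatorname{Var}(u\cdot X)\le\gamma v|u|^2,\qquad E\,e^{u\cdot(X-EX)}\le e^{\gamma v|u|^2/2}. \tag{A.9}$$

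We show how the theorem follows, and then prove the lemmas.

*Step 1: The Poincaré inequality.* In Case 1, apply Lemma 5 with $B=\kappa I-A$, $\nu_i(dx)=e^{-\kappa x^2/2}dx$ and $v=1/\kappa$. In Case 3, take $B=J$ and $v=1$. Both give $\gamma\le\kappa^2$.

In Case 2, again take $B=\kappa I-A$, and write $\eta=L^{-1/2}$. Let $U$ have weights proportional to $\varphi(x)=e^{zx-\kappa x^2/2}$ on the gray levels. Let $U^+$ and $U^-$ have densities proportional to $\varphi$ on $[-\sqrt L,\sqrt L+\eta]$ and $[-\sqrt L-\eta,\sqrt L]$, respectively.

By log-concavity, $\varphi(x)^{-1}\int_x^{x+\eta}\varphi$ decreases in $x$, and $\varphi(x)^{-1}\int_{x-\eta}^x\varphi$ increases. Rounding $U^+$ down and $U^-$ up to the grid therefore gives, in the stochastic order,

$$U^+-\eta\ \le\ U\ \le\ U^-+\eta\ \le\ U^++\eta .$$

The quantile coupling thus has $|U-U^+|\le\eta$. By Brascamp–Lieb, $\operatorname{Var}U^+\le1/\kappa$, so we may take $v=(\kappa^{-1/2}+\eta)^2$. For $C_0$ large, this gives $\gamma\le2\kappa^2$.

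*Step 2: Sweeps are fast.* We claim that there is a $q<1$, depending only on $M$, such that every sweep $\Gamma_R$ of every set $R$ satisfies

$$\|\Gamma_R^k-P_R\|\le q^k,\qquad k\ge1. \tag{A.10}$$

Since $\Gamma_R^k-P_R=(\Gamma_R-P_R)^k$, it suffices to treat $k=1$. In Cases 1 and 2 this is (A.6).

In Case 3, let $\partial_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$, and put $H_j=\sum_{i\ne j}J_{ij}\sigma_i$. Then

$$(I-P_j)f=(\sigma_j-\tanh H_j)\,\partial_jf.$$

The fields $H_j$ are bounded, so $c\|\partial_jf\|\le\|(I-P_j)f\|\le\|\partial_jf\|$. For $i\ne j$, the product rule gives

$$\partial_iP_jf(\sigma)=P_j\partial_if(\sigma)+(\partial_i\tanh H_j)(\sigma)\,\partial_jf(\sigma^i),$$

where $\sigma^i$ is $\sigma$ with spin $i$ reversed. Reversing a spin changes $\pi$ by a bounded factor, and $|\partial_i\tanh H_j|\le|J_{ij}|$. Hence

$$\|\partial_iP_jf\|\le\|\partial_if\|+C|J_{ij}|\,\|(I-P_j)f\|.$$

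Let $\ell_j$ be the loss at the visit to $j$. As $\partial_iP_i=0$, we get $\|\partial_i\Gamma_Rf\|\le C\sum_{j\in R}|J_{ij}|\sqrt{\ell_j}$ for $i\in R$. The row and column sums of $|J_{ij}|$ are bounded, so $\sum_{i\in R}\|\partial_i\Gamma_Rf\|^2\le C\ell$. By (2.2), this gives (A.5) with a constant $D$, and hence (A.6).

Taking $R=S$ in (A.10) proves the assertion about sweeps.

*Step 3: Common properties of the three cases.* In Cases 1 and 2 put $B_s=\{s\}$ and $Y_s=X_s$. In Case 3 put $Y_s=m^{-1/2}\sum_{i\in B_s}\sigma_i$. By symmetry $EY=0$, and $Y$ satisfies the bounds (A.9). We claim that, for all $s\in S_n$,

$$\|P_{B_s}(AY)_s\|\le Cn^{-1/2}M^{-n/2},\qquad\|Y_s-P_{B_s}Y_s\|\ge c. \tag{A.11}$$

In Case 1 the first quantity is zero and the second is $A_{ss}^{-1/2}$.

In Case 2, the conditional weights at $s$ are proportional to $e^{-A_{ss}(x-z)^2/2}$. Here $z$ is a linear form in the neighbors with bounded coefficients, and $(AY)_s=A_{ss}(Y_s-z)$. Poisson summation gives, uniformly in $z$,

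$$\eta\sum_{x\in\eta\mathbb Z}(x-z)\,e^{-A_{ss}(x-z)^2/2}=O(e^{-cL}).$$

Suppose $|z|\le\sqrt L/2$. The terms with $|x|>\sqrt L$ contribute $O(e^{-cL})$, and $\eta$ times the normalizing sum is at least $c$. So the conditional mean of $Y_s-z$ is $O(e^{-cL})$. Also, each gray level has conditional probability at most $C\eta$, so the conditional variance is at least $c$ when $L$ is large.

By (A.9), the event $|z|>\sqrt L/2$ has probability at most $2e^{-cL}$, and always $|Y_s-z|\le C\sqrt L$. This proves (A.11) for $L\ge C_0n$ with $C_0$ large.

In Case 3, write $J_*\in[0,1/m]$ for the common value of $J_{ij}$ within $B_s$. From (4.5),

$$\kappa^{-1}(AY)_s=m^{-1/2}\sum_{i\in B_s}(\sigma_i-H_i)-J_*Y_s .$$

Under $P_{B_s}$ we may replace $\sigma_i$ by $\tanh H_i$. Now $|\tanh x-x|\le|x|^3$, and (A.9) gives $EH_i^6\le Cm^{-3}$. Hence $\|P_{B_s}(AY)_s\|\le C/m$, which is the first bound in (A.11). Given the other blocks, $B_s$ is a ferromagnet in which each spin has variance at least $c$. The FKG inequality gives the second bound.

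*Step 4: The slow round.* Take the linear forms of Lemma 3. For the Gaussian field we can write

$$f_{t+1}-f_t=z\cdot AX,\qquad z_s=\operatorname{Cov}(f_{t+1}-f_t,\,X_s).$$

By (A.7), the vector $z$ vanishes on $F_t$ and $z\cdot Az=4a_n^2$. So (4.4) gives

$$|Az|\le C\rho^n,\qquad\sum_s|z_s|\le C\sqrt n\,\rho^n.$$

The Gaussian law is nondegenerate, so these relations, together with $f_t+f_{t+1}=2h_t$, are statements about coefficients. We may therefore evaluate all the forms at $Y$, and we do so from now on.

Let $Q_t$ be conditional expectation given the blocks indexed by $F_t$. It fixes $h_t$, and $Q_t=Q_tP_{B_s}$ for $s\notin F_t$. By (A.9) and (A.11), the hypotheses of Lemma 4 hold with

$$a=C\rho^n,\qquad e=C\rho^nM^{-n/2}.$$

Only $G_{0,0}$ and $G_{0,1}$ belong to every $F_t$. By (A.8), $f_0$ does not involve $G_{0,1}$, and $f_T$ does not involve $G_{0,0}$. We add an initial step that redraws the block of $G_{0,1}$ and a final step that redraws the block of $G_{0,0}$, repeating $f_0$ and $f_T$ in the path. The hypotheses of Lemma 4 hold trivially at these two steps.

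We now have $T+2$ projections of the form $P_R$, whose sets $R$ cover all the sites, and

$$\beta\le C\rho^nM^{n/2}=C\lambda^{n/2}.$$

The coefficient of $G_{0,0}$ in $f_0$ is one, so $\|f_0\|\ge c$ by (A.11). Lemma 4 shows that the product of these projections maps $f_0$ to a function of norm at least $(1-C\lambda^n)\|f_0\|$.

Replace each $P_R$ by $\lceil C_1n\rceil$ sweeps of $R$. By (A.10), for $C_1$ large this changes the product by at most $\lambda^n$ in operator norm. The result is a round with memory at least $1-C\lambda^n$. Following it by its reversal gives a symmetric $K_n$-round $w$ with

$$\tau(w)\ge c\lambda^{-n}\ge c\,(M/11)^n,\qquad K_n=2\lceil C_1n\rceil(M^{n-1}+2). \tag{A.12}$$

This proves b). In Case 3 we have $N\le Cn^{3/2}M^{n/2}$, and c) follows from $M^{\epsilon/2}>11$.

For a), note that for any $d\le n$ the construction of depth $d$ can be run in $S_n$, with the sites outside $S_d$ never resting. This gives (A.12) with $d$ in place of $n$. Choose the largest $d\le n$ with $K_d\le K$. If $d=n$, we obtain $\tau\ge ce^{cN}$. If $d<n$, then $K<K_{d+1}\le CdM^d$, so $K^{1-\epsilon}\le C(M/11)^d$. If there is no such $d$, then $K$ is bounded, and a sweep followed by its reversal suffices because $\tau\ge1$. Q.E.D.

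*Proof of Lemma 3:* We begin with a calculation in one column $j$. Let $F$ be a set of $G$-sites in earlier columns, and suppose that $\zeta=Z_j-E[Z_j\mid F]$ has variance one. The variables $\zeta$, $W_j$, $Z_{j+1}$, $\xi_{j,0},\dots,\xi_{j,M-1}$ are independent of one another and of $F$. For $0\le k\le M$ put

$$\tilde G_k=G_{j,k}-\cos\theta_k\,E[Z_j\mid F],$$

$$\phi_k=\tilde G_k+2b(-1)^kZ_{j+1}=\zeta\cos\theta_k+W_j\sin\theta_k+b(-1)^kZ_{j+1}+b\,\xi_{j,k}.$$

Fix $k<M$ and let $\chi=\phi_k-\phi_{k+1}$. The angles differ by $2\delta$, so

$$\|\chi\|^2=4b^2+8b^2+4b^2=16b^2,\qquad\langle\chi,Z_{j+1}\rangle=4b(-1)^k.$$

Since $\|\phi_k\|=\|\phi_{k+1}\|$, the variable $\chi$ is orthogonal to $\phi_k+\phi_{k+1}=\tilde G_k+\tilde G_{k+1}$. It is also orthogonal to

$$\tilde G_k-\tilde G_{k+1}=\chi-4b(-1)^kZ_{j+1},$$

the inner product being $16b^2-16b^2$. Hence $\chi$ is orthogonal to every variable in $F'=F\cup\{G_{j,k},G_{j,k+1}\}$.

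The last display also shows that $\zeta'=(-1)^k\chi/(4b)$ differs from $Z_{j+1}$ by a linear form in $F'$. Therefore $\zeta'=Z_{j+1}-E[Z_{j+1}\mid F']$, and its variance is again one. With $h'=(\tilde G_k+\tilde G_{k+1})/2$, which is a linear form in $F'$, we have

$$\phi_k=h'+2b(-1)^k\zeta',\qquad\phi_{k+1}=h'-2b(-1)^k\zeta'. \tag{A.13}$$

For $n=1$, take $j=k=0$ and $F=\emptyset$. Here $\zeta=Z_0$ has variance two. But $\cos\theta_0=\cos\theta_1$, so $Z_0$ does not occur in $\chi$ and contributes equally to $\|\phi_0\|$ and $\|\phi_1\|$. The calculation is unaffected. It gives the lemma with $f_0=G_{0,0}+2bZ_1$ and $f_1=G_{0,1}-2bZ_1$.

Assume the lemma at depth $n$. For each $t$, apply the calculation with $j=n$, $F=F_t$ and $\zeta=\zeta_t$, and call the resulting variables $\phi^t_k$. Define

$$f'_{tM+k}=h_t+(-1)^t\rho^n\phi^t_k,\qquad0\le k\le M.$$

We must check that consecutive pieces agree where they meet. We have

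$$\phi^t_0=-\phi^t_M=\zeta_t\cos\delta+\Lambda,\qquad\Lambda=G_{n,0}+2bZ_{n+1}-Z_n\cos\delta,$$

and $\Lambda$ does not depend on $t$. Since $\rho^n\cos\delta=a_n$, (A.7) shows that piece $t$ begins at $f_t+(-1)^t\rho^n\Lambda$ and ends at $f_{t+1}+(-1)^{t+1}\rho^n\Lambda$. So the pieces agree.

At depth $n+1$, the resting set at step $tM+k$ is $F_t\cup\{G_{n,k},G_{n,k+1}\}$. As $M$ is odd, $tM+k$ has the parity of $t+k$. Thus (A.13) gives (A.7) with $a_{n+1}=2b\rho^n$. Finally, $T$ is odd and $V_n+\rho^n\Lambda=V_{n+1}$, which gives (A.8). Q.E.D.

*Proof of Lemma 4:* Put $g_0=f_0$, $g_{t+1}=Q_tg_t$ and $d_t=g_t-f_t$. Then

$$d_{t+1}=Q_t\big(d_t-(f_{t+1}-f_t)\big)-(I-Q_t)f_{t+1}.$$

The two terms are orthogonal, so $\|d_{t+1}\|^2\le(\|Q_td_t\|+e)^2+a^2$. Define $\beta_t\ge0$ by

$$\beta_t^2=\|d_t\|^2+\sum_{i<t}\|(I-Q_i)d_i\|^2.$$

Then $\beta_0=0$ and $\beta_{t+1}^2\le(\beta_t+e)^2+a^2$. By induction $\beta_t\le a\sqrt t+et$, which proves the first assertion. For the second,

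$$\|f_0\|^2-\|g_T\|^2=\sum_t\|(I-Q_t)g_t\|^2\le\sum_t\big(\|(I-Q_t)d_t\|+a\big)^2\le(\beta+a\sqrt T)^2\le4\beta^2.$$

Q.E.D.

*Proof of Lemma 5:* Let $\Phi$ be $B^{1/2}X$ plus an independent standard Gaussian vector. The joint law of $(X,\Phi)$ is proportional to

$$e^{-|y|^2/2+y\cdot B^{1/2}x}\prod_i\nu_i(dx_i)\,dy.$$

Given $\Phi$, the $X_i$ are thus independent, with variances at most $v$. The negative logarithm of the density of $\Phi$ has Hessian

$$I-B^{1/2}\operatorname{Cov}(X\mid\Phi)B^{1/2}\succeq(1-v\|B\|)I.$$

Let $f$ be bounded. The gradient of $E[f\mid\Phi]$ is $B^{1/2}\operatorname{Cov}(f,X\mid\Phi)$. By Bessel's inequality, its squared length is at most $v\|B\|\operatorname{Var}(f\mid\Phi)$. Brascamp–Lieb and the decomposition of variance now give

$$\operatorname{Var}f\le\gamma\,E\operatorname{Var}(f\mid\Phi), \tag{A.14}$$

and this extends to $L^2$ by approximation. Variance is subadditive over the coordinates of a product measure, so

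$$E\operatorname{Var}(f\mid\Phi)\le\sum_iE\operatorname{Var}(f\mid\Phi,\ X_j,\ j\ne i)\le\sum_i\|f-P_if\|^2.$$

This is (2.2) for $R=S$. Conditioning on some coordinates tilts the $\nu_i$ and replaces $B$ by a principal submatrix. The hypotheses are preserved, so (2.2) holds for every $R$.

Taking $f=u\cdot X$ in (A.14) gives the variance bound in (A.9). That bound also holds for every exponential tilt of $\pi$. It therefore bounds the second derivative of the logarithmic moment generating function, and two integrations finish the proof. Q.E.D.

### Proof of Theorem D

Let $\mathcal H$ be the closed linear span of the variables of the infinite field. By (4.4), each element of $\mathcal H$ is uniquely $u\cdot X$ with $u$ square summable, and

$$P_s(u\cdot X)=u\cdot X-u_s(AX)_s/A_{ss}.$$

Thus $P_s$ fixes exactly those elements with $u_s=0$.

Let $F$ be a finite set of sites. By Halperin's theorem, repeated sweeps of a finite set $R$ converge strongly to the projection onto $\{u\cdot X: u=0\text{ on }R\}$. As $R$ increases to the complement of $F$, these subspaces decrease to the span of $F$. Hence, on any given element of $\mathcal H$, conditional expectation given $F$ can be approximated arbitrarily well by a finite word. The word can be required to contain any prescribed finite set of sites outside $F$.

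Put

$$V=\sum_{j\ge1}\rho^jG_{j,0},\qquad f^+=G_{0,0}+V,\qquad f^-=G_{0,1}-V.$$

Then $\|V-V_n\|\le C\rho^n\le C\lambda^{n/2}$. Apply Lemma 4, with $a=a_n$ and $e=0$, to the path of Lemma 3 with the two end steps added as before. The reversed path satisfies the same hypotheses. Approximating each projection by a word, we obtain finite words $w_n^+$ and $w_n^-$, each containing all sites in columns $-n,\dots,n$, such that

$$\|P_{w_n^+}f^+-f^-\|\le C\lambda^{n/2},\qquad\|P_{w_n^-}f^--f^+\|\le C\lambda^{n/2}.$$

Use the schedule $w^+_{n_0}\,w^-_{n_0+1}\,w^+_{n_0+2}\cdots$, which is fair. Let $t_k$ be the end of its $k$th word, and let $P^{(k)}$ be the product of the projections up to that time. The errors are summable by (4.1). So for every $k$, $P^{(k)}f^+$ is within $C\lambda^{n_0/2}$ of $f^+$ if $k$ is even, and of $f^-$ if $k$ is odd.

It remains to express this in terms of pictures. To a square summable picture $x$ associate $f=x\cdot AX$, so that $x_s=\operatorname{Cov}(f,X_s)$. A visit to $s$ changes the mean at $s$ from $x_s$ to $x_s-(Ax)_s/A_{ss}$. This is the picture associated with $P_sf$. Consequently, starting from $x$,

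$$E\,Z_1(t_k)=\operatorname{Cov}(P^{(k)}f,\,Z_1).$$

From (4.2),

$$\operatorname{Cov}(f^\pm,Z_1)=\pm(-2b+2\rho\cos\delta)=\pm2b.$$

Finitely supported pictures correspond to a dense subset of $\mathcal H$. Choose one whose $f$ is sufficiently close to $f^+/(2b)$, and choose $n_0$ large. Since each $P^{(k)}$ is a contraction, $|E\,Z_1(t_k)-(-1)^k|\le\epsilon$ for all $k$.

Finally, each $Z_1(t)$ is Gaussian, and Gaussian laws cannot converge weakly unless their means converge. Q.E.D.

## References

[1] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 26, 1965.

[2] Y. Amit and U. Grenander, "Comparing sweep strategies for stochastic relaxation," *J. Multivariate Anal.*, vol. 37, 1991.

[3] A. Anshu, I. Arad, and T. Vidick, "Simple proof of the detectability lemma and spectral gap amplification," *Phys. Rev. B*, vol. 93, 2016.

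[4] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019.

[5] H. H. Bauschke, "A norm convergence result on random products of relaxed projections in Hilbert space," *Trans. Amer. Math. Soc.*, vol. 347, 1995.

[6] P. Berti, L. Pratelli, and P. Rigo, "Trivial intersection of σ-fields and Gibbs sampling," *Ann. Probab.*, vol. 36, 2008.

[7] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[8] I. Chlebicka, K. Łatuszyński, and B. Miasojedow, "Solidarity of Gibbs samplers: The spectral gap," *Ann. Appl. Probab.*, vol. 35, 2025.

[9] P. Diaconis, K. Khare, and L. Saloff-Coste, "Stochastic alternating projections," *Illinois J. Math.*, vol. 54, 2010.

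[10] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: Fast mixing in high-temperature Ising models," *Probab. Theory Related Fields*, vol. 182, 2022.

[11] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Commun. Math. Phys.*, vol. 22, 1971.

[12] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," preprint, 2024.

[13] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[14] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-6, pp. 721–741, 1984.

[15] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," preprint, 2019.

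[16] I. Halperin, "The product of projection operators," *Acta Sci. Math. (Szeged)*, vol. 23, 1962.

[17] B. He, C. De Sa, I. Mitliagkas, and C. Ré, "Scan order in Gibbs sampling: Models in which it matters and bounds on how much," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

[18] A. E. Holroyd, "Some circumstances where extra updates can delay mixing," *J. Statist. Phys.*, vol. 145, 2011.

[19] A. Komisarski, "Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics," *J. Funct. Anal.*, vol. 273, 2017.

[20] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, vol. 219, 2017.

[21] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Providence, RI: Amer. Math. Soc., 2017.

[22] X. Mak and J. P. Hobert, "Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants," arXiv:2601.06745, 2026.

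[23] Y. Peres and P. Winkler, "Can extra updates delay mixing?" *Commun. Math. Phys.*, vol. 323, 2013.

[24] L. Tierney, "Markov chains for exploring posterior distributions," *Ann. Statist.*, vol. 22, 1994.
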